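# How Far FOCUSS Can Move from Its Initial Estimate: A Doubly Exponential Growth Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—FOCUSS is meant to refine a rough solution of an underdetermined linear system into a nearby sparse one. We ask by what factor its iterations can enlarge an entry of that solution. For the basic, unregularized algorithm in exact arithmetic, we show that the worst factor $G(m,n)$ over all systems with $m$ equations and $n$ unknowns is finite, whatever their conditioning. We also show that it is doubly exponential: $\log\log G(m,n)$ has the order of $\log\binom nm$ when $3\le m\le n-2$ and $n$ is large. Growth of this order occurs on an open set of real systems, between the minimum norm initialization and the final sparse solution. The mechanism is a connection with the simplex algorithm. With one extra, heavily weighted entry and a suitable start, FOCUSS follows any nondegenerate simplex path. With a weight exponent above one, no bound in terms of the dimensions exists.**

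## I. Introduction

A SPARSE RECONSTRUCTION from limited data is rarely determined by sparsity alone. The FOCUSS algorithm of Gorodnitsky and Rao [1] chooses among the candidates by means of an initial estimate, which it sharpens through a sequence of weighted minimum norm solutions. The intended outcome is a sparse solution close to that estimate [1, Sec. VI]. In practice, entries that have become small are also discarded, on the expectation that they will stay small.

Both the design and the practice raise the same question: how much can the algorithm enlarge an entry? For a real system, any solution $x_0$ has a sparse solution $v$ with $|v(i)|\le n|x_0(i)|$ for all $i$, obtained by weighted $l_1$ minimization. A single FOCUSS step enlarges an entry by at most $\sqrt n$. Neither fact limits the accumulated effect of many steps. The descent function $\prod_i|x(i)|$ does not limit it either, since one entry can grow while others shrink. We call the worst accumulated amplification the *growth factor*, after the analogous quantity in Gaussian elimination [2].

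The convergence analyses of FOCUSS [1], [3], [4] concern descent and limit points. For the variants that decrease $\sum_i|x(i)|^p$ with $p>0$, descent bounds the norm of the iterates, but the bound diverges as $p\to0$, which is the case of basic FOCUSS. Recovery guarantees and failure examples for smoothed reweighting [5]–[7] address different iterations. The closest general bound comes from weighted least squares. Every diagonally weighted minimum norm solution is a convex combination of basic solutions [8]–[10], so the iterates are bounded in terms of the worst conditioned square submatrix. That bound can be arbitrarily large in fixed dimensions. We know of no earlier bound for basic FOCUSS that depends on the dimensions alone, and of no study of how large its growth can be.

Long trajectories have a history in linear programming, beginning with Klee and Minty [11]. Megiddo and Shub [12] showed that interior trajectories, including those of affine scaling, can pass near exponentially many vertices. Deza *et al.* [13] bent the central path by repeating constraints, and Allamigeon *et al.* [14] obtained exponentially winding central paths from widely separated scales. Those trajectories stay inside one polyhedron. A FOCUSS run that keeps its signs can enlarge an entry only by a factor $n$, so our trajectories must instead cross from one sign pattern to another. We borrow repetition from [13], folding by reflections from [15], [16], and the deformed product viewpoint from [17].

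We make three contributions. First, we bound the growth factor independently of the data. Second, we show that FOCUSS can be made to follow a prescribed descending sequence of vertices. Third, we construct systems on which the first bound is attained in the order of its double logarithm.

Section II gives the definitions, and Sections III–V present the three results in turn. Section VI discusses sign changes, thresholding, and the weight exponent. The longer proofs are in the Appendices. Throughout, the data are noise free and the arithmetic is exact. The lower bounds describe the worst case and say nothing about typical data.

## II. Problem Formulation

Consider
$$Ax=b, \tag{1}$$
where $A$ is a real or complex $m\times n$ matrix of rank $m<n$. A *basic solution* is a solution supported within a set of $m$ independent columns. The *unique representation property* (URP) of [1] means that any $m$ columns are independent. Unmarked norms are Euclidean.

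Basic FOCUSS is the iteration
$$X_k=\operatorname{diag}(x_k),\qquad q_k=(AX_k)^+b,\qquad x_{k+1}=X_kq_k. \tag{2}$$
We take $x_0$ to be a solution of (1). Any estimate without zero entries produces one after a single step. All iterates are then solutions. The vector of ones solves $AX_kq=b$, and hence
$$\|q_k\|^2\le n. \tag{3}$$
The iteration commutes with scaling of the columns of $A$.

*Definition:* The *growth factor* $G(m,n)$ is the least number such that
$$|x_k(i)|\le G(m,n)\,|x_0(i)|$$
for every system (1), every solution $x_0$, and all $k$ and $i$.

For the constructions we use real systems in which entry $i$ has a positive integer *multiplicity* $\mu_i$. For a solution $x$ without zero entries, let $T(x)$ be the solution $x'$ minimizing $\sum_i\mu_i(x'(i)/x(i))^2$. This is FOCUSS with the *a priori* weight $\operatorname{diag}(\mu_i^{-1/2})$. For a solution $x'$,
$$T(x)=x'\iff \big(\mu_i\,x'(i)/x(i)^2\big)_i\ \text{ is orthogonal to the null space of }A. \tag{4}$$

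Multiplicities can be realized within the basic algorithm in two ways.

- **Repeated entries.** Add $\mu_i-1$ unknowns, with equations that make them equal to $x(i)$. This leaves $n-m$ unchanged.
- **Repeated columns.** Use $\mu_i$ copies of column $i$, and divide $x(i)$ equally among them. By symmetry the division stays equal. This leaves $m$ unchanged.

## III. An Upper Bound Independent of the Data

An entry can grow only while its magnitude is comparable to its magnitude in some basic solution. This limits the total growth.

*Theorem 1:* For all $1\le m<n$,
$$G(m,n)\le(4n)^{\binom{n-1}{m-1}}. \tag{5}$$

*Proof:* Consider a step from $x$ to $x'=Xq$ with $\rho=|q(i)|>1$. Delete the zero entries of $x$, their columns, and any rows that become redundant. Basic solutions of the reduced system are also basic for (1), because independent columns can be completed to a basis.

Put $C=AX$ and $M=CC^H$. To each basis $B$, with basic solution $v^B$, assign
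$$\pi_B=\frac{|\det C_B|^2}{\det M},\qquad Z_B=\frac{v^B(i)}{x(i)}.$$
The $\pi_B$ sum to one by the Cauchy–Binet formula. We use two moment relations, the first classical [10] and the second of a kind familiar in volume sampling [18]:
$$\sum_B\pi_BZ_B=q(i),\qquad \sum_B\pi_B|Z_B|^2\le n. \tag{6}$$

For the first, $q=C^HM^{-1}b$ gives
$$\det\big((C+be_i^T)C^H\big)=(1+q(i))\det M.$$
Expand the left side by Cauchy–Binet and apply Cramer's rule. For the second, let $J$ range over all column sets with one element fewer than a basis. The same two rules and (3) give
$$\sum_B\pi_B|Z_B|^2\le\frac{\sum_J|\det[C_J\ \ b]|^2}{\det M}
=\frac{\det(M+bb^H)-\det M}{\det M}=\|q\|^2\le n.$$

By (6), $\sum_B\pi_B|Z_B|\ge\rho$. Terms with $|Z_B|<\rho/2$ contribute at most $\rho/2$ to this sum. Terms with $|Z_B|>2n$ contribute at most $1/2<\rho/2$. Some basis therefore has $\rho/2\le|Z_B|\le2n$, which means that
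$$\big[\,|x(i)|,\ |x'(i)|\,\big]\subseteq\Big[\frac{|v^B(i)|}{2n},\ 2|v^B(i)|\Big]. \tag{7}$$

At most $\binom{n-1}{m-1}$ basic solutions of (1) are nonzero at $i$. Each determines one interval on the right of (7), of logarithmic length $\log4n$. If $|x_k(i)|>|x_0(i)|$, every intermediate magnitude is crossed upward at some step, and so lies in one of these intervals. Comparing logarithmic lengths proves (5). □

## IV. Analysis of Long Trajectories

In this section the system is real and the iteration is $T$.

### A. Behavior Near a Vertex

A *vertex* is a basic solution $v\ge0$ with exactly $m$ positive entries. Let $B$ be its support, and assume that $\mu_j=1$ for $j\notin B$. For each $j\notin B$, the *edge direction* $h_j$ is the null vector of $A$ supported in $B\cup\{j\}$ with $h_j(j)=1$. Define
$$c_{ij}=\frac{h_j(i)}{v(i)}\quad(i\in B),\qquad g_j=-\sum_{i\in B}\mu_ic_{ij}. \tag{8}$$
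Thus $g_j$ is the rate at which $\sum_{i\in B}\mu_i\log x(i)$ decreases along $h_j$.

We call $v$ *regular* if every $g_j$ is nonzero and
$$\alpha\beta\le\frac1{32},\qquad
\alpha=\max_{i\in B}\sum_{j\notin B}\Big|\frac{c_{ij}}{g_j}\Big|,\qquad
\beta=\max_{j\notin B}\sum_{i\in B}\mu_i\Big|\frac{c_{ij}}{g_j}\Big|. \tag{9}$$
The numbers $\zeta_j=g_jx(j)$, $j\notin B$, are then coordinates on the solution set. Since $\beta\ge1$,
$$|x(i)/v(i)-1|\le2\alpha\le1/16\qquad\text{for }i\in B,\ \|\zeta\|_\infty\le2. \tag{10}$$
Let $Q(v)$ be the box in which every $\zeta_j$ lies in $[1/2,2]$.

Near a regular vertex, the iteration is approximately $\zeta_j\mapsto\zeta_j^2$. The vertex $\zeta=0$ attracts, and there is an unstable fixed point near $(1,\dots,1)$. Every point $(\pm1,\dots,\pm1)$ is sent close to that fixed point. A run can therefore arrive from any side of the vertex, step across it, and continue.

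### B. Following a Sequence of Vertices

*Theorem 2:* Let $v_1,\dots,v_N$ be regular vertices. Suppose that every index $j$ in the support of $v_{\tau+1}$ but outside that of $v_\tau$ has $g_j>0$ at $v_\tau$. Then there is a run of $T$, with no zero entries, that has its first two points in $Q(v_1)$, passes through $Q(v_2),\dots,Q(v_N)$ in order, and converges to $v_N$. Each box has a single sign pattern, and disjoint boxes have different patterns.

*Proof:* See Appendix A.

### C. Relationship to the Simplex Algorithm

*Corollary 1:* Consider a simplex path for minimizing $f^Tx$ subject to $Ax=b$, $x\ge0$. Assume that its vertices are nondegenerate and that all their nonbasic reduced costs are nonzero. Adjoin the unknown $z=f^Tx+\gamma$, with $\gamma$ chosen to make $z$ positive on the path, and give it multiplicity $L$. Given any neighborhoods of the vertices, for all large $L$ some FOCUSS run visits them in order and converges to the last vertex.

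*Proof:* If $\bar f_j$ is the reduced cost, then $g_j=-L\bar f_j/z+O(1)$. Hence $\alpha=O(1/L)$, $\beta=O(1)$, and each entering index has $g_j>0$. The boxes shrink to their vertices as $L$ grows. Apply Theorem 2. □

## V. Systems with Doubly Exponential Growth

A long path does not by itself produce growth. We need a path along which one entry is repeatedly multiplied by a constant, and we need multiplicities small enough to be realized by repetition.

*Example 1:* Take the polygonal line through the points $(z_1,z_2)=(2^t,2^{-t})$, $t=1,3,\dots,2r-1$, of the hyperbola $z_1z_2=1$. Let the entries of the solution be $z_1$, $z_2$, and affine functions defining the edges, including one extra edge at each end. Give $z_1$ and $z_2$ the multiplicities $L$ and $6L$. Then $\log z_1+6\log z_2$ decreases along each edge, while $z_1$ is multiplied by four. The run of Theorem 2 travels outside the polygon and steps across its corners.

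This example spends one entry on each corner and gives exponential growth. By folding the hyperbola $d$ times, into $r$ pieces each time, we obtain $r^d$ corners from $O(dr)$ entries.

*Theorem 3:* Let $K=2\cdot10^5$, let $d\ge1$ and $r\ge2$ be integers, and put $N=r^d$. Suppose that either

(a) $m\ge2d+1$ and $n-m\ge Kdr$, or

(b) $n-m\ge2d$ and $m\ge Kdr$.

Then there is a nonempty open set of real $m\times n$ systems $(A,b)$ on which basic FOCUSS, started at $A^+b$, takes at least $N$ different sign patterns and converges to a basic solution $\bar x$ with
$$\|\bar x\|>4^{N-2}\,\|A^+b\|. \tag{11}$$
Such systems can be chosen to have the URP and orthonormal rows.

*Proof:* See Appendix B.

*Corollary 2:* There are absolute constants $c,C>0$ such that, for $3\le m\le n-2$ and $n\ge8K$,
$$c\log\binom nm\le\log\log G(m,n)\le C\log\binom nm. \tag{12}$$

*Proof:* The upper bound follows from (5). For the lower bound, let $\delta=\min(m,n-m)$, so that $\log\binom nm$ has the order of $\delta\log(n/\delta)$. Put $d_0=\lfloor(m-1)/2\rfloor$ if $m\le n/2$, and $d_0=\lfloor(n-m)/2\rfloor$ otherwise. Choose
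$$d=\min\{d_0,\lfloor n/(8K)\rfloor\},\qquad r=\lfloor n/(2Kd)\rfloor.$$
Then $d\ge\delta/(8K)$ and $r\ge\max\{4,\lfloor n/(K\delta)\rfloor\}$. Thus $d\log r$ is at least a constant times $\delta\log(n/\delta)$. Theorem 3 applies and gives $G(m,n)\ge4^{N-2}\ge2^N$. □

In particular, three equations already permit growth exponential in $n$. At any fixed ratio $m/n\in(0,1)$, the growth factor is $\exp(2^{\Theta(n)})$.

## VI. Consequences for Implementation

*Sign Changes:* Large growth in a real system requires changes of sign. Suppose that a run of (2) has no zero entries and never changes a sign. Let $\tau$ be the first step at which $|x(i)|$ increases. By (4), the vector $X_\tau^{-1}q_\tau$ has the same inner product with all solutions. Comparing $x_k$ with $x_{\tau+1}$ gives
$$\sum_jq_\tau(j)\frac{x_k(j)}{x_\tau(j)}=\|q_\tau\|^2\le n.$$
All terms are positive and $q_\tau(i)>1$. Hence $|x_k(i)|\le n|x_\tau(i)|\le n|x_0(i)|$ for every $k$.

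*Thresholding:* An entry that has fallen below $\epsilon/G(m,n)$ will never again exceed $\epsilon$. By Theorem 1, a threshold with this property exists and depends only on $\epsilon$ and the dimensions. In the range of Corollary 2, any such threshold must be doubly exponentially small. Practical thresholds therefore need assumptions on the data.

*The Weight Exponent:* General FOCUSS uses the weights $|x_k(i)|^l$. For $1/2\le l<1$, it decreases $\sum_i|x(i)|^p$ with $p=2-2l$ [3]. Therefore $\|x_k\|\le n^{1/p-1/2}\|x_0\|$.

For $l>1$, there is no bound even when $m=2$ and $n=3$. Take the solution line through $x_0=(\epsilon,1,-1)^T$ in the direction $h=(\epsilon^l,1,1+\epsilon^{l+1})^T$. Since $h^Tx_0=0$, the point $x_0$ is the minimum norm solution. The next iterate is
$$x_0-\frac{\epsilon^{1-l}-\epsilon^{l+1}}{2+(1+\epsilon^{l+1})^2}\,h,$$
which is unbounded as $\epsilon\to0$. The basic algorithm thus lies at the boundary between polynomial and unlimited growth of the norm.

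*Remaining Gap:* We have not determined the best constants in (12). For fixed $m\ge3$ and large $n$, our bounds place $\log G(m,n)$ between constant multiples of $n^{\lfloor(m-1)/2\rfloor}$ and $n^{m-1}\log n$. We have made no attempt to minimize $K$.

## Appendix A
## Proof of Theorem 2

We construct the run backward in time. A *cell* is the set of all solutions with a given pattern of strict signs.

*Lemma 1:* Suppose that a cell $P$ contains a fixed point $x^\circ$ of $T$. Then it contains no other. Moreover, for every $y_0\in P$ there are points $y_1,y_2,\dots$ in $P$ with $T(y_{k+1})=y_k$ and $y_k\to x^\circ$.

*Proof:* By (4), the fixed points in $P$ are the stationary points of the strictly concave function $\Phi(x)=\sum_i\mu_i\log|x(i)|$. This proves uniqueness. It also follows from (4) that $\sum_i\mu_ix(i)/x^\circ(i)=\sum_i\mu_i$ for all solutions $x$. The terms are positive on $P$, so $P$ is bounded.

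Given $y_k\in P$, the function
$$x\mapsto\sum_i\mu_i\,y_k(i)/x(i)$$
tends to infinity at the boundary of $P$. Let $y_{k+1}\in P$ minimize it. The stationarity condition is (4), and so $T(y_{k+1})=y_k$.

Put $u_i=y_k(i)/y_{k+1}(i)>0$. Comparison with $x=y_k$ shows that $\sum_i\mu_i(u_i-1)\le0$. Therefore
$$\Phi(y_{k+1})-\Phi(y_k)\ge\sum_i\mu_i(u_i-1-\log u_i)\ge0.$$
The sequence thus stays in a compact subset of $P$, and the increments of $\Phi$ tend to zero. This forces every $u_i$ to tend to one. By continuity, each limit point is a fixed point of $T$, and so equals $x^\circ$. □

*Lemma 2:* Let $v$ be a regular vertex with support $B$.

i) The interior of $Q(v)$ contains a fixed point of $T$.

ii) Every point of $Q(v)$ has a preimage under $T$ that is positive on $B$ and has any prescribed strict signs outside $B$.

iii) The run from $\zeta=(1/2,\dots,1/2)$ has no zero entries and converges to $v$.

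*Proof:* Let $x$ and $x'$ have coordinates $\zeta$ and $\zeta'$ in the cube $[-2,2]^{n-m}$, with all $\zeta_j\ne0$. Testing (4) against the edge directions shows that $T(x)=x'$ if and only if, for all $j\notin B$,
$$\zeta_j'=\zeta_j^2\,\Gamma_j(\zeta,\zeta'),\qquad
\Gamma_j=-\frac1{g_j}\sum_{i\in B}\mu_ic_{ij}\frac{v(i)x'(i)}{x(i)^2}. \tag{A.1}$$
By (10), each $\Gamma_j$ is continuous for all $\zeta,\zeta'$ in the cube, and
$$\Big|\frac{v(i)x'(i)}{x(i)^2}-1\Big|\le\frac{1+2\alpha}{(1-2\alpha)^2}-1\le8\alpha.$$
From (8) and (9), we get $|\Gamma_j-1|\le8\alpha\beta\le1/4$. We now apply Brouwer's fixed point theorem three times.

For i), the map $\zeta_j\mapsto1/\Gamma_j(\zeta,\zeta)$ sends $[4/5,4/3]^{n-m}$ into itself. A fixed point satisfies (A.1) with $\zeta'=\zeta$.

For ii), fix $\zeta'\in[1/2,2]^{n-m}$ and signs $\varepsilon_j$. The map $\zeta_j\mapsto\varepsilon_j(\zeta'_j/\Gamma_j(\zeta,\zeta'))^{1/2}$ sends the cube into itself. A fixed point satisfies (A.1) and has the signs $\varepsilon_j$.

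For iii), fix $\zeta\in(0,1/2]^{n-m}$. The map $\zeta'_j\mapsto\zeta_j^2\Gamma_j(\zeta,\zeta')$ sends the cube into itself. A fixed point represents $T(x)$ and satisfies $0<\zeta_j'\le\frac58\zeta_j$. Repeating this step proves convergence to $v$. □

By (10), a box $Q(v)$ lies in one cell. Its signs are positive on the support of $v$ and equal to the signs of the $g_j$ elsewhere. Every box contains a fixed point, so by Lemma 1 disjoint boxes lie in different cells.

Begin with the run in Lemma 2 iii) at $v_N$. Suppose that it has been extended backward to a point of $Q(v_{\tau+1})$. The hypothesis of the theorem says that the cell of $Q(v_\tau)$ is positive on the support of $v_{\tau+1}$. Lemma 2 ii) therefore supplies a preimage in that cell. By Lemma 1 and Lemma 2 i), further preimages eventually enter $Q(v_\tau)$ and remain there. Repeating this for $\tau=N-1,\dots,1$, and going back far enough in the first cell, gives the required run. □

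## Appendix B
## Proof of Theorem 3

Write $P_s=(2^s,2^{-s})^T$. The *relative change* of a positive quantity along an edge direction is its change divided by its value at the vertex. For vectors it is taken componentwise and marked with a hat.

### 1) A Sufficient Condition

We will construct two systems. Each has unknowns $z=(z_1,z_2)^T$ and $\nu\le d(r+1)$ further entries. Each has vertices $v_t$, indexed by $t=1,3,\dots,2N-1$, with these properties.

- **(E1)** At $v_t$ we have $z=P_t$. The supports of $v_t$ and $v_{t+2}$ differ by one exchange.
- **(E2)** Along every edge direction at $v_t$, we have $\hat z_2=-4^a\hat z_1\ne0$ for some integer $a$.
- **(E3)** Along that direction, every positive entry has relative change at most $4H$ in modulus, where $H=\|\hat z\|_\infty$.

Give $z_1$ the multiplicity $L=10^4\nu$, give $z_2$ the multiplicity $6L$, and give the other entries multiplicity one. Checking $a\le-2$, $a=-1$, and $a\ge0$ in (E2) shows that
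$$|\hat z_1+6\hat z_2|\ge H/2.$$
The number $g_j$ in (8) differs from $-L(\hat z_1+6\hat z_2)$ by at most $4\nu H$. It therefore has the same sign, and $|g_j|\ge LH/3$. It follows that
$$\alpha\le\frac{12\nu}{L},\qquad\beta\le\frac{3(7L+4\nu)}{L}\le22,\qquad\alpha\beta<\frac1{32}.$$
All the vertices are thus regular.

By (E1), the edge direction of the entering index is a positive multiple of $v_{t+2}-v_t$. Along it, $\hat z$ is a positive multiple of $(3,-3/4)$. Since $3-6\cdot\frac34<0$, that index has $g_j>0$.

Theorem 2 now gives a run that starts with $0<z_1\le17/8$ and converges to a vertex with $z_1=2^{2N-1}$. By (10), the $N$ boxes have disjoint ranges of $z_1$, so the run takes at least $N$ sign patterns.

### 2) Folding

For each level $j=1,\dots,d$, define a spacing, a set of *nodes*, and a folding map:
$$D_j=2r^{j-1},\qquad S_j=\{0,D_j,\dots,rD_j\},\qquad f_j(s)=\operatorname{dist}(s,2D_j\mathbb Z).$$
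For odd $t\in(0,2N)$, put $t_d=t$ and $t_{j-1}=f_j(t_j)$. Each $t_j$ is odd and lies in $(0,2r^j)$. In particular, $t_0=1$. The two consecutive nodes of $S_j$ that enclose $t_j$ are its *neighbors*. We use three facts.

**(F1)** Between the neighbors, $f_j(s)$ equals $c+s$ or $c-s$ for a constant $c$. Set $M_jp=(2^cp(1),2^{-c}p(2))^T$ in the first case, and $M_jp=(2^cp(2),2^{-c}p(1))^T$ in the second. On that closed interval,
$$P_{f_j(s)}=M_jP_s,\qquad P_{-f_j(s)}^TM_j=P_{-s}^T.$$
Multiplication by $M_j$ either preserves or swaps the two components of a relative change.

**(F2)** The map $f_j$ takes the values $0$ and $D_j$ alternately on the nodes. Every node $s'$ other than a neighbor therefore has a unique *partner*, the neighbor $s$ with $f_j(s)=f_j(s')$. Since $|s'-s|\ge2D_j$ and $|s-t_j|\le D_j-1$,
$$|s'-t_j|\ge|s-t_j|+2. \tag{B.1}$$

**(F3)** When $t$ increases by two, one neighbor is replaced at exactly one level, and all positions below that level are unchanged. To see this, descend from level $d$. If $t_j$ moves by two without crossing a node, its neighbors remain the same and $t_{j-1}$ moves by two. If it crosses a node, that node is the midpoint of the move, so $f_j(t_j)$ is unchanged. A crossing occurs at level 1 at the latest.

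### 3) A System with $m=2d+1$

In this system only, replace $S_1$ by $\{1,3,\dots,2r-1\}$. Let $t_1$ be the partner of every other node at level 1, so that (B.1) still holds. Take unknowns $x_{j,s}$ for $s\in S_j$, and abbreviate $p_j=\sum_sx_{j,s}P_s$. The equations are
$$\sum_sx_{1,s}=1,\qquad \sum_sx_{j,s}P_{f_j(s)}=p_{j-1}\quad(2\le j\le d),\qquad z=p_d. \tag{B.2}$$

Define $v_t$ as follows. At level 1, put $x_{1,t_1}=1$. At each level $j\ge2$, use the two positive coefficients that express $P_{t_j}$ through the vectors $P_s$ of its neighbors. Put $z=P_t$, and set all other unknowns to zero.

By (F1), this solves (B.2). The $2d+1$ columns of its support form a block triangular matrix with invertible diagonal blocks, so it is a vertex. Property (E1) follows from (F3).

The edge direction of a zero entry $x_{j,s'}$ adds one to that entry and subtracts one from the entry of its partner $s$. Lower levels are unchanged. At levels $i>j$, the relation $M_ip_i=p_{i-1}$ is maintained. With $e=s-t_j$ and $e'=s'-t_j$,
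$$\hat p_j=(2^{e'}-2^e)\,\big(1,\,-2^{-e-e'}\big).$$
The sum $e+e'$ is even. By (F1), each $\hat p_i$ with $i>j$ equals $\hat p_j$ up to a swap. This proves (E2). From (B.1), we also have $H\ge2^{|e'|}-2^{|e|}\ge2^{|e|}$.

For (E3), consider the coefficient of one neighbor in the expansion of a vector $p$. It is proportional to $2^{-s''}p(1)-2^{s''}p(2)$, where $s''$ is the other neighbor. At $p=P_{t_i}$, with $u=|t_i-s''|\ge1$, its relative change is at most
$$\frac{2^u+2^{-u}}{2^u-2^{-u}}\,\|\hat p\|_\infty\le\frac53\,\|\hat p\|_\infty.$$
This settles the levels above $j$. At level $j\ge2$, the changes of the positive entries represent the vector $-P_s$, whose relative size is $2^{|e|}\le H$, and the same estimate applies. At level $j=1$, the only positive entry has relative change $-1$, and $H\ge1$. Thus (E3) holds.

### 4) A System with $n-m=2d$

Return to the original $S_1$. Fix $p_0=P_1$, let $p_1,\dots,p_d\in\mathbb R^2$ be free parameters, and define the entries
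$$x_{j,s}=P_{-s}^Tp_j-P_{-f_j(s)}^Tp_{j-1}\quad(s\in S_j),\qquad z=p_d. \tag{B.3}$$
Any two entries at each level determine $p_1,\dots,p_d$ successively. The points (B.3) therefore form an affine space of dimension $2d$, which is the solution set of a system with $n-m=2d$.

Let $v_t$ be the point with $p_j=P_{t_j}$. By (F1), the entries of the neighbors vanish. Any other node $s'$, with partner $s$, has
$$x_{j,s'}=\chi(s'-t_j)-\chi(s-t_j),\qquad\chi(e)=2^e+2^{-e}. \tag{B.4}$$
By (B.1), the first term is at least twice the second. Hence $v_t$ has exactly $2d$ zero entries, they determine it, and its other entries are positive. It is a vertex, and (F3) gives (E1).

An edge direction raises the entry of one neighbor at a level $j$, while the entry of the other neighbor $s$ stays zero. Lower levels are unchanged, so the change in $p_j$ is nonzero and orthogonal to $P_{-s}$. Thus
$$\hat p_j(2)=-4^{t_j-s}\hat p_j(1).$$
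At each level $i>j$, both neighbor entries stay zero, which by (F1) means that $M_ip_i=p_{i-1}$. This proves (E2), and it shows that $\|\hat p_i\|_\infty\le H$ for all $i$.

Each of the two terms defining $x_{j,s}$ in (B.3) consequently has relative change at most $H$. For a positive entry, the first term is at least twice the second, so their difference has relative change at most $3H$. This proves (E3).

### 5) Removal of the Multiplicities

We use the local convergence of FOCUSS in a uniform form. A step with diagonal weight matrix $W$ gives
$$x'=W^2A^T(AW^2A^T)^{-1}b.$$
Near a basic solution with exactly $m$ nonzero entries, the inverse is bounded. Hence $|x'(j)|\le C|x(j)|^2$ for the entries outside the support, and these entries determine the rest. All runs that come sufficiently close therefore converge to that solution. The required distance is uniform over multiplicities in $[1,6L]$ and over small perturbations of $(A,b)$.

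For case (b), use (B.3) with repeated entries. The run of part 1 becomes a run of basic FOCUSS. Its limit is a basic solution with as many nonzero entries as there are equations.

For case (a), use (B.2) with repeated columns. Suppose that an entry is divided among its copies in positive shares $\sigma_1,\sigma_2,\dots$ summing to one. Minimizing first over the copies, for a fixed total, shows that the entry acts with multiplicity $1/\|\sigma\|^2$. It also shows that the new shares are $\sigma_i^2/\|\sigma\|^2$.

Perturb the equal initial shares of $z_1$ and of $z_2$ so that each group has a unique largest share. If the perturbation is small enough, the totals follow the run of part 1 closely until they reach the neighborhood of uniform convergence. They then converge to the last vertex, while the shares in each group converge to a coordinate vector. The limit is again a basic solution with as many nonzero entries as there are equations.

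In both cases, the number of unknowns is $n_0=\nu+7L\le\min\{8L,Kdr\}$.

### 6) Initialization and Perturbation

Let $x_0$ be the first point of the run. It has no zero entries, so we may replace $A$ by $AX_0$. This divides every iterate entrywise by $x_0$. The first point becomes the vector of ones. The second point is then the minimum norm solution, and its norm is at most $\sqrt{n_0}\le\sqrt{8L}$. From this point onward the run still takes at least $N$ sign patterns.

In case (b), the scaled limit has $L$ entries of size at least $2^{2N-1}/(17/8)>4^N/5$. In case (a), we may take the initial value of the surviving copy of $z_1$ to be at most $2.5/L$, so its scaled limit is at least $4^NL/5$. In either case,
$$\frac{\|\bar x\|}{\|A^+b\|}\ge\frac{4^N\sqrt L}{5\sqrt{8L}}>4^{N-2}.$$

To reach the prescribed dimensions, increase $n-m$ by appending zero columns. Increase $m$ by appending new unknowns, each fixed by its own equation at a small nonzero value. The strict inequality is preserved, and the limit has exactly $m$ nonzero entries.

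The matrices $AX_k^2A^T$ along the run are invertible, so every finite part of the run depends continuously on $(A,b)$. Together with the uniform local convergence in part 5, this extends all the conclusions to an open set of systems. Matrices with the URP are dense, so that set contains one. Finally, multiplying $A$ and $b$ on the left by $(AA^T)^{-1/2}$ makes the rows orthonormal without changing the iterates or the URP. □
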